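# A Short Proof of the Exactness of Incremental Projection Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training example arrives after learning has finished, one would like to correct the existing result instead of learning again. Sugiyama and Ogawa (2001) gave such a correction for projection learning and proved that it reproduces the batch result exactly. Their proof updates two generalized inverses and then the learning operator. This paper gives a short, self-contained proof in which none of these is updated. All cases of the theorem follow by substitution into one block identity. As in the original theorem, the function space may be infinite dimensional, the sampling functions may be linearly dependent, and the noise may have an arbitrary, possibly singular, correlation matrix.

## Keywords

Incremental learning; Projection learning; Reproducing kernel Hilbert space; Best linear unbiased estimation; Block elimination

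## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$ | reproducing kernel Hilbert space |
| $\langle\cdot,\cdot\rangle$ | inner product of $H$ or $\mathbf C^m$, linear in the first argument |
| $f,\ f_m$ | target function, and its estimate from $m$ examples |
| $y^{(m)},\ n^{(m)}$ | vectors of the first $m$ outputs and noise values |
| $\psi_i$ | sampling function at $x_i$ |
| $A_m,\ X_m$ | sampling operator and learning operator |
| $Q_m$ | noise correlation matrix |
| $E_n$ | expectation over the noise |
| $T^*,\ T^\dagger$ | adjoint and Moore-Penrose inverse of $T$ |
| $\mathcal R(T),\ \mathcal N(T)$ | range and null space of $T$ |
| $P_S$ | orthogonal projection onto $S$ |

## 1 Introduction

In supervised learning, an unknown function is estimated from noisy values at finitely many points. These values often arrive one at a time. An *incremental* method revises the current estimate after each arrival, and it is called *exact* if the revised estimate equals the one computed from all the data at once.

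Many incremental methods, such as the resource allocating network of Platt (1991), come with no guarantee of this kind. On-line natural gradient learning (Amari, 1998) matches batch learning asymptotically. Sugiyama and Ogawa (2001) obtained an exact method for noisy data under the projection learning criterion of Ogawa (1987), and named it *incremental projection learning* (IPL). Their formula is short, but its proof takes ten lemmas and relies on formulas of Albert (1969, 1972) for generalized inverses of bordered matrices and of rank-one modifications.

Closely related problems have a long history in statistics. Updates of least squares estimates go back at least to Plackett (1950). Rank-deficient designs were treated by Greville (1960), Albert and Sittler (1965), and more recently Staub and Steinmann (2021). Correlated errors were treated by McGilchrist and Sandland (1979) and Haslett (1985). The work closest in aim to this paper is that of Jammalamadaka and Sengupta (1999, 2007). They allow singular models, and they replace much of the matrix algebra by an analysis of *linear zero functions*, that is, linear functions of the data whose mean is zero.

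The proof given here needs neither updates of generalized inverses nor an analysis of zero functions. It uses the fact that a projection learning result can be recognized from a pair of linear equations. We write down solutions of these equations for $m+1$ examples and check them by multiplication.

The ingredients are classical. The pair of equations comes from Rao's (1971, 1973) theory of best linear unbiased estimation (see also Puntanen & Styan, 2015). The passage from $m$ to $m+1$ is one step of block Gaussian elimination. Checking an update against the equations that characterize it is familiar from ordinary recursive least squares. The theorems themselves are those of Sugiyama and Ogawa. What this paper contributes is the choice of substitutions that reduces their proof to a few lines. The classical facts are proved in the Appendix, so no step rests on a citation.

Section 2 sets up the problem, and Section 3 states the criterion and the two theorems. Section 4 proves the theorems. Section 5 compares the proof with earlier ones and gives an example.

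## 2 Formulation of the learning problem

Let $H$ be a complex Hilbert space of functions with reproducing kernel $K$, and let $f\in H$ be the target. The training examples are pairs $(x_i,y_i)$ with

$$y_i=f(x_i)+n_i. \tag{1}$$

The inputs $x_i$ are fixed. The only assumption on the noise is $E_n|n_i|^2<\infty$.

The *sampling function* $\psi_i=K(\cdot,x_i)$ satisfies $g(x_i)=\langle g,\psi_i\rangle$ for every $g\in H$. The *sampling operator* $A_m:H\to\mathbf C^m$ and its adjoint are

$$A_mg=\big(\langle g,\psi_i\rangle\big)_{i=1}^m,\qquad A_m^*w=\sum_{i=1}^m w_i\psi_i. \tag{2}$$

Thus $\mathcal R(A_m^*)=\mathcal N(A_m)^\perp$ is the span of $\psi_1,\dots,\psi_m$. In particular, it is finite dimensional and is contained in $\mathcal R(A_{m+1}^*)$.

A *learning operator* is a linear map $X_m:\mathbf C^m\to H$. The data and the learning result are

$$y^{(m)}=A_mf+n^{(m)},\qquad f_m=X_my^{(m)}. \tag{3}$$

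We apply $\dagger$ only to non-negative operators $T$ of finite rank. For such an operator, $T^\dagger$ is the inverse of $T$ on $\mathcal R(T)$ and is zero on $\mathcal R(T)^\perp=\mathcal N(T)$. Nothing else about generalized inverses is needed.

## 3 Exact incremental learning

This section recalls projection learning and states the results to be proved.

### 3.1 Learning criterion

**Definition 1 (Projection learning)** (Ogawa, 1987) *A projection learning operator is a solution $X_m$ of the problem*

$$\text{minimize}\quad J_P[X_m]=E_n\|X_mn^{(m)}\|^2\quad\text{subject to}\quad X_mA_m=P_{\mathcal R(A_m^*)}. \tag{4}$$

From now on, $X_m$ and $X_{m+1}$ are arbitrary projection learning operators for $m$ and $m+1$ examples, and $f_m$ and $f_{m+1}$ are the batch results given by eq.(3). Define non-negative operators $Q_m$, $U_m$, and $V_m$ by

$$Q_mw=E_n\big(\langle w,n^{(m)}\rangle\, n^{(m)}\big),\qquad U_m=A_mA_m^*+Q_m,\qquad V_m=A_m^*U_m^\dagger A_m. \tag{5}$$

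The following two lemmas are the classical facts mentioned in Section 1. They hold for every $m$. All lemmas are proved in the Appendix.

**Lemma 1**

*(i) $\mathcal R(A_m)\subset\mathcal R(U_m)$. With probability one, $n^{(m)}$ and $y^{(m)}$ lie in $\mathcal R(U_m)$.*

*(ii) $\mathcal R(V_m)=\mathcal R(A_m^*)$.*

**Lemma 2** *If $g\in\mathcal R(A_m^*)$ and $A_m^*w=0$, then*

$$X_m(A_mg+U_mw)=g. \tag{6}$$

*Every vector in $\mathcal R(U_m)$ equals $A_mg+U_mw$ for some such $g$ and $w$.*

Problem (4) leaves $X_m$ undetermined on $\mathcal R(U_m)^\perp$. As in the original proof, we therefore take $y^{(m)}\in\mathcal R(U_m)$ and $y^{(m+1)}\in\mathcal R(U_{m+1})$ throughout. By Lemma 1, this excludes only an event of probability zero.

### 3.2 Incremental projection learning

Suppose that the example $(x_{m+1},y_{m+1})$ is added. Its noise is described by

$$q_{m+1}=E_n\big(\overline{n_{m+1}}\,n^{(m)}\big),\qquad \sigma_{m+1}=E_n|n_{m+1}|^2. \tag{7}$$

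In the notation of Sugiyama and Ogawa (2001), put

$$s_{m+1}=A_m\psi_{m+1}+q_{m+1},\qquad t_{m+1}=U_m^\dagger s_{m+1}, \tag{8}$$

$$\alpha_{m+1}=\psi_{m+1}(x_{m+1})+\sigma_{m+1}-\langle t_{m+1},s_{m+1}\rangle, \tag{9}$$

$$\beta_{m+1}=y_{m+1}-f_m(x_{m+1})-\langle y^{(m)}-A_mf_m,\,t_{m+1}\rangle, \tag{10}$$

$$\tilde\psi_{m+1}=P_{\mathcal N(A_m)}\psi_{m+1},\qquad \xi_{m+1}=\psi_{m+1}-A_m^*t_{m+1},\qquad \tilde\xi_{m+1}=V_m^\dagger\xi_{m+1}. \tag{11}$$

We shall see that $\alpha_{m+1}\ge0$, so the next two theorems cover all cases.

**Theorem 1** (Sugiyama & Ogawa, 2001) *In the case $\alpha_{m+1}=0$, the results $f_{m+1}$ and $f_m$ coincide.*

**Theorem 2 (Incremental projection learning)** (Sugiyama & Ogawa, 2001) *In the case $\alpha_{m+1}>0$, the batch results satisfy*

$$f_{m+1}=f_m+\beta_{m+1}\zeta_{m+1} \tag{12}$$

*with the following function $\zeta_{m+1}$.*

*(a) If $\psi_{m+1}\notin\mathcal R(A_m^*)$, then*

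$$\zeta_{m+1}=\frac{\tilde\psi_{m+1}}{\tilde\psi_{m+1}(x_{m+1})}. \tag{13}$$

*(b) If $\psi_{m+1}\in\mathcal R(A_m^*)$, then*

$$\zeta_{m+1}=\frac{\tilde\xi_{m+1}}{\alpha_{m+1}+\langle\tilde\xi_{m+1},\xi_{m+1}\rangle}. \tag{14}$$

## 4 Proofs of Theorem 1 and Theorem 2

Here and in the Appendix, $A,Q,U,V,X,y,n$ stand for $A_m,Q_m,U_m,V_m,X_m,y^{(m)},n^{(m)}$. A prime marks the same object for $m+1$ examples. We drop the suffix from $\psi_{m+1}$ and from the quantities defined in eqs.(7)–(11), and we write $e=(0,\dots,0,1)^\top\in\mathbf C^{m+1}$.

The whole computation is contained in the following block multiplication.

**Lemma 3** *For $g\in H$, $w\in\mathbf C^m$, and $c\in\mathbf C$, put*

$$z=Ag+Uw,\qquad w'=\begin{pmatrix}w-ct\\ c\end{pmatrix}.$$

*Then $A'^*w'=A^*w+c\xi$, and*

$$A'g+U'w'=\begin{pmatrix}z\\ \langle z,t\rangle+\langle g,\xi\rangle+c\alpha\end{pmatrix}. \tag{15}$$

Together with Lemma 2 for $m+1$ examples, this gives

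$$X'\begin{pmatrix}z\\ \langle z,t\rangle+\langle g,\xi\rangle+c\alpha\end{pmatrix}=g
\qquad\text{whenever } g\in\mathcal R(A'^*)\text{ and } A^*w+c\xi=0. \tag{16}$$

It remains to choose $(g,w,c)$.

The first choice serves both theorems. By Lemma 2, we have $f_m\in\mathcal R(A^*)$ and $y=Af_m+Ur$ for some $r$ with $A^*r=0$. Take $(g,w,c)=(f_m,r,0)$, so that $z=y$. Eqs.(10) and (11) give $\langle y,t\rangle+\langle f_m,\xi\rangle=y_{m+1}-\beta$. Hence eq.(15) reads

$$A'f_m+U'w'=y'-\beta e, \tag{17}$$

and eq.(16) reads $X'(y'-\beta e)=f_m$, that is,

$$f_{m+1}=f_m+\beta\,X'e. \tag{18}$$

**(Proof of Theorem 1)** Put $h=\binom{-t}{1}$. With $(g,w,c)=(0,0,1)$, eq.(15) gives $U'h=\alpha e$. In particular, $\alpha=\langle U'h,h\rangle\ge0$. If $\alpha=0$, then $h\in\mathcal N(U')=\mathcal R(U')^\perp$. On the other hand, $\beta e\in\mathcal R(U')$ by eq.(17) and Lemma 1(i). Therefore $\beta=\langle\beta e,h\rangle=0$, and eq.(18) gives $f_{m+1}=f_m$. ■

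**(Proof of Theorem 2)** By eq.(18), it suffices to show that $X'e=\zeta$.

(a) Take $(g,w,c)=(\tilde\psi,0,0)$. Then $g=\psi-P_{\mathcal R(A^*)}\psi$ is a nonzero element of $\mathcal R(A'^*)$, and $z=A\tilde\psi=0$. So eq.(16) gives

$$\langle\tilde\psi,\xi\rangle\,X'e=\tilde\psi.$$

Since $\tilde\psi\perp\mathcal R(A^*)$, the coefficient is $\langle\tilde\psi,\psi\rangle=\tilde\psi(x_{m+1})=\|\tilde\psi\|^2>0$. This proves eq.(13).

(b) Take $(g,w,c)=(\tilde\xi,\,-U^\dagger A\tilde\xi,\,1)$. In this case $\xi\in\mathcal R(A^*)$, so Lemma 1(ii) gives $\tilde\xi\in\mathcal R(A^*)$ and $V\tilde\xi=\xi$. Hence $A^*w+c\xi=-V\tilde\xi+\xi=0$. Lemma 1(i) gives $z=A\tilde\xi-UU^\dagger A\tilde\xi=0$. So eq.(16) gives

$$\big(\langle\tilde\xi,\xi\rangle+\alpha\big)\,X'e=\tilde\xi.$$

Since $V^\dagger$ is non-negative, the coefficient is at least $\alpha>0$. This proves eq.(14). ■

## 5 Comparison and example

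Section 5.1 lists the steps of earlier arguments that have been removed. Section 5.2 follows the proof in a small problem with singular noise.

### 5.1 Comparison with earlier proofs

Sugiyama and Ogawa (2001) start from Ogawa's general solution of problem (4). They then compute $U_{m+1}^\dagger$ in two cases, $V_{m+1}$ in two cases, $V_{m+1}^\dagger$ in three cases, and $X_{m+1}$ in three cases. They also need a separate characterization of the condition $\alpha_{m+1}=0$, and they quote three results of Albert.

In the present proof, $U_{m+1}^\dagger$, $V_{m+1}$, and $V_{m+1}^\dagger$ are never formed. The general solution, the characterization, and Albert's results are not used. The vector $h$ and the relation $\zeta=X'e$ can both be found inside the original formulas, but here they are obtained directly. The updates of the generalized inverses remain useful when IPL is implemented. They are not part of either theorem, and we do not reprove them.

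The method of linear zero functions (Jammalamadaka & Sengupta, 1999, 2007) starts from the same optimality condition as Lemma 2, expressed in terms of correlations. A derivation of Theorem 2 along that route has four further tasks:

1. Show that, in case (b), $\beta$ is a zero function uncorrelated with the earlier ones.
2. Count dimensions to show that no other new zero function arises, and that none arises in case (a).
3. Express the variance of $\beta$, and its covariance with $f_m$, through $U^\dagger$ and $V^\dagger$.
4. Find the component of $f_{m+1}$ in the new direction in case (a).

Eq.(16) replaces all four. The same identity yields both $\beta$ and $\zeta$, and the covariance of the estimator is never computed.

Derivations of Greville type, such as that of Staub and Steinmann (2021), concern unweighted least squares, which corresponds to $Q_m$ being a multiple of the identity. Even in that setting, the latter derivation uses a rank factorization, block inversion, and the Sherman-Morrison formula. None of these is needed above.

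### 5.2 An example with singular noise

Let $H$ consist of the constant functions, with $K\equiv1$. Let $n_k=k\nu$ for a single random variable $\nu$ with $E_n|\nu|^2=1$. Then every $Q_m$ has rank one, and $f_1=y_1$.

For the second example, we find

$$U=2,\qquad V=\tfrac12,\qquad t=\tfrac32,\qquad \alpha=\tfrac12,\qquad \xi=-\tfrac12,\qquad \tilde\xi=-1.$$

The substitution in case (b) is $(g,w,c)=(-1,\tfrac12,1)$, and eq.(15) becomes

$$\begin{pmatrix}-1\\-1\end{pmatrix}+\begin{pmatrix}2&3\\3&5\end{pmatrix}\begin{pmatrix}-1\\1\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}.$$

Hence $X_2e=-1$ and $f_2=y_1-(y_2-y_1)=f$, so the noise cancels completely. For the third example, $s=(4,7)^\top$, $t=(-1,2)^\top$, and $\alpha=1+9-10=0$. Theorem 1 then gives $f_3=f_2$.

## 6 Conclusion

The exactness of incremental projection learning has been proved directly from the learning criterion, in the generality of the original theorems. One block identity shows that a new example changes the result by $\beta_{m+1}$ times the last column of $X_{m+1}$. When $\alpha_{m+1}>0$, one more substitution into the same identity determines that column. When $\alpha_{m+1}=0$, the identity shows that $\beta_{m+1}$ vanishes.

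## Appendix

### A Proof of Lemma 1

(i) For $v\in\mathcal N(U)$, eq.(5) gives

$$0=\langle Uv,v\rangle=\|A^*v\|^2+E_n|\langle n,v\rangle|^2.$$

So $v\perp\mathcal R(A)$, and $v\perp n$ with probability one. Letting $v$ run through a basis of $\mathcal N(U)=\mathcal R(U)^\perp$ proves the claims for $\mathcal R(A)$ and $n$, and hence for $y=Af+n$.

(ii) Let $0\ne g\in\mathcal R(A^*)$. By (i), $Ag$ is a nonzero vector in $\mathcal R(U)$, so $\langle Vg,g\rangle=\langle U^\dagger Ag,Ag\rangle>0$. Thus $V$ is injective on the finite dimensional space $\mathcal R(A^*)$. Since $\mathcal R(V)\subset\mathcal R(A^*)$, the two spaces are equal. ■

### B Proof of Lemma 2

Let $A^*w=0$, and put $u=XUw=XQw$. For real $\epsilon$, define $X_\epsilon v=Xv-\epsilon\langle v,w\rangle u$. Since $w\perp\mathcal R(A)$, we have $X_\epsilon A=XA$, so $X_\epsilon$ satisfies the constraint in (4). By eq.(5),

$$J_P[X_\epsilon]-J_P[X]=-2\epsilon\,\mathrm{Re}\,\big\langle XE_n(\langle w,n\rangle n),\,u\big\rangle+O(\epsilon^2)=-2\epsilon\|u\|^2+O(\epsilon^2).$$

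Minimality forces $u=0$. The constraint gives $XAg=g$ for $g\in\mathcal R(A^*)$, and eq.(6) follows.

Now let $v\in\mathcal R(U)$. Put $g=V^\dagger A^*U^\dagger v$ and $w=U^\dagger(v-Ag)$. Lemma 1(i) gives $Uw=v-Ag$. Lemma 1(ii) gives $g\in\mathcal R(A^*)$ and $A^*w=A^*U^\dagger v-Vg=0$. ■

### C Proof of Lemma 3

Eqs.(2) and (11) give $A'^*w'=A^*(w-ct)+c\psi=A^*w+c\xi$.

By Lemma 1(i), both $A\psi$ and $q=E_n(\overline{n_{m+1}}\,n)$ lie in $\mathcal R(U)$. Hence $Ut=s$. From eqs.(5) and (7)–(9),

$$U'w'=\begin{pmatrix}U&s\\ s^*&\alpha+\langle t,s\rangle\end{pmatrix}\begin{pmatrix}w-ct\\ c\end{pmatrix}=\begin{pmatrix}Uw\\ \langle w,s\rangle+c\alpha\end{pmatrix}=\begin{pmatrix}Uw\\ \langle Uw,t\rangle+c\alpha\end{pmatrix}.$$

Since $\psi=A^*t+\xi$, we also have

$$A'g=\begin{pmatrix}Ag\\ \langle g,\psi\rangle\end{pmatrix}=\begin{pmatrix}Ag\\ \langle Ag,t\rangle+\langle g,\xi\rangle\end{pmatrix}.$$

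The sum of these two equations is eq.(15). ■
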